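# The Semidefinite Lift-and-Project Threshold for a Unique Integer Solution of Gaussian Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $m\times n$ Gaussian matrix, let $x\in\{-1,1\}^n$ be independent of $A$, and let $m/n\to\alpha\in(0,1)$. Linear programming proves that $x$ is the only integer solution of $Ay=Ax$ when $\alpha>1/2$, and fails when $\alpha<1/2$. We find the corresponding threshold $\alpha_*$ for the Lovász–Schrijver semidefinite hierarchy. It is the value of an explicit variational problem over functions of one real variable. For $\alpha>\alpha_*$, with high probability a bounded number of rounds reduces the feasible set to $x$. For $\alpha<\alpha_*$, with high probability $\sqrt n/\log^3n$ rounds fail. Branching on variables with these relaxations then needs $2^{\lfloor n/\log^5n\rfloor}$ leaves to prove uniqueness. We also prove that $0.499<\alpha_*<1/2$.

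**Keywords:** unique integer solution, linear equations, semidefinite programming, lift-and-project, phase transition

## 1. Introduction

We study the system

$$Ay=d,\qquad y\in\{-1,1\}^n, \tag{1}$$

where $A\in R^{m\times n}$ has independent Gaussian entries and $d=Ax$ for a sign vector $x$ independent of $A$. The task is to recover $x$ together with a proof that (1) has no other solution.

Mangasarian and Recht [16] relaxed (1) to the cube $[-1,1]^n$. Using Wendel's theorem [22], they showed that this linear program isolates $x$ with high probability if $m/n\to\alpha>1/2$, and fails if $\alpha<1/2$. See also [7], and [20] for noisy equations. The integer solution remains unique far below this ratio. Their work thus leaves open whether $1/2$ is a limitation of one linear program, or whether the stronger convex relaxations of integer programming stop there too.

We answer this for the semidefinite lift-and-project hierarchy of Lovász and Schrijver [15]. Let $g$ be a standard normal variable. For measurable $f:R\to[0,1]$, write $f$ for $f(g)$ and put

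$$a(f)=\frac{(E\,gf)^2}{Ef^2},\qquad b(f)=\frac{\big(E\sqrt{f(1-f)}\big)^2}{E\,f(1-f)},\qquad \alpha_*=\sup_f\min\{a(f),b(f)\}, \tag{2}$$

with $0/0=0$. We prove that the number of rounds needed jumps at $\alpha_*$ from a constant to at least $n^{1/2-o(1)}$. The constant $\alpha_*$ is strictly below $1/2$, but by less than $0.001$. So a bounded number of rounds does beat linear programming, yet $n^{0.49}$ rounds save fewer than $n/1000$ equations.

Semidefinite relaxations of binary least squares have been analyzed for square and overdetermined systems; see for instance [18]. Javanmard, Montanari and Ricci-Tersenghi [11] predicted phase transitions of related programs by the cavity method. Limits of semidefinite certification for the Sherrington–Kirkpatrick model appear in [17, 9]. We know of no earlier determination of a threshold for a semidefinite hierarchy on (1).

Methods outside this hierarchy can do better. Message passing estimates $x$ with a vanishing fraction of errors once $\alpha$ exceeds about $0.48$ [19, 12], but gives no proof of uniqueness. Lattice reduction recovers $x$ from very few equations when the data have very high precision [23]. Our lower bound concerns the relaxations defined below, not all algorithms.

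The proof borrows the conditioning argument of Barak, Raghavendra and Steurer [2], Gordon's inequality [10], and Bolthausen's iterative construction [6]. It also uses the customary inductive scheme for Lovász–Schrijver lower bounds, as in [8]. The new steps are a criterion for the diagonals that a well-spread semidefinite matrix on $\ker A$ can have, and a proof that extremal functions for (2) satisfy Bolthausen's stability condition.

Section 2 states the theorem and studies (2). Sections 3 and 4 treat the two sides of the threshold, and Section 5 bounds $\alpha_*$.

We close with notation. Products and square roots of vectors are componentwise, and $\langle v\rangle$ is the average of the components of $v$. For $v\ge0$ we put

$$\rho(v)=\langle\sqrt v\rangle^2/\langle v\rangle .$$

The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\bullet$ is the trace inner product. The normal density and distribution function are $\varphi$ and $\Phi$. Positive constants $c,C$ do not depend on $n$ and may change between occurrences. "Whp" means with probability tending to one.

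## 2. Semidefinite Formulation and the Threshold

Substitute $z_i=(1-x_iy_i)/2$. The matrix $A\,\mathrm{diag}(x)$ has the same law as $A$, so we may take the linear relaxation to be

$$P_0=\{z\in[0,1]^n: Az=0\}.$$

The solution $x$ is now $z=0$. We scale the entries of $A$ to have variance $1/m$.

One round of the Lovász–Schrijver procedure $N_+$ is as follows. A point $z\in P_j$ belongs to $P_{j+1}$ if there is a matrix $Y\succeq0$ with diagonal $v=z(1-z)$ such that

$$z^{i+}=z+\frac{Ye_i}{z_i}\in P_j,\qquad z^{i-}=z-\frac{Ye_i}{1-z_i}\in P_j\qquad\text{whenever } v_i>0. \tag{3}$$

This is the definition in [15], written for the covariance $Y$ instead of the moment matrix $Y+zz^T$. Note that (3) forces $AY=0$. Each $P_r$ is compact and convex, contains every integer point of $P_0$, and has a semidefinite description of size $n^{O(r)}$. Hence $P_r=\{0\}$ certifies uniqueness.

**THEOREM 1 (Threshold for Uniqueness).** *Let $A$ have independent $N(0,1/m)$ entries, with $m/n\to\alpha\in(0,1)$.*

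*(i) If $\alpha>\alpha_*$, there is an integer $r=r(\alpha)$ such that whp $P_r=\{0\}$.*

*(ii) If $\alpha<\alpha_*$, then whp the following holds for every $r\le\sqrt n/\log^3n$. Every assignment of zeros and ones to at most $n/\log^5n$ coordinates extends to a point of $P_r$ whose other coordinates are all fractional.*

*(iii) $0.499<\alpha_*<1/2$.*

Consider a tree that branches on variables and closes a node only when its face of $P_r$ has no nonzero point. Under (ii), no node of depth at most $n/\log^5n$ can be closed. The tree therefore has at least $2^{\lfloor n/\log^5n\rfloor}$ leaves.

The two ratios in (2) have separate roles. If the components of $z$ are distributed like $f(g)$, then $a(f)\ge\alpha$ is needed for $Az=0$. The condition $b(f)\ge\alpha$ is needed for a matrix $Y$ with no large eigenvalue. For the converse we need the last inequality in (4) below. We use (iii) freely, since its proof in Section 5 is independent of everything else.

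**Proposition 2 (A Stable Extremal Function).** *For $0.46<\alpha<\alpha_*$ there is a nondecreasing Lipschitz $f:R\to[0,1]$ with $b(f)\ge\alpha$ and*

$$(Ef')^2=\alpha Ef^2>0,\qquad E(f')^2\le Ef^2. \tag{4}$$

**Proof:** Write $v=f(1-f)$. The set of moment vectors $(Ef,\,E\,gf,\,Ef^2,\,E\sqrt v)$ is compact and convex [1]. Choose $f$ to maximize $Ef$ subject to

$$E\,gf\ge\sqrt{\alpha Ef^2},\qquad E\sqrt v\ge\sqrt{\alpha Ev}. \tag{5}$$

Since $\alpha<\alpha_*$, the maximum is positive.

We first show that $Ef<1/2$ and $Ev>0$. We have $E\,gf\le1/\sqrt{2\pi}$ and $Ef^2\ge(Ef)^2+(E\,gf)^2$. So $Ef\ge1/2$ would give $a(f)\le2/(\pi+2)<\alpha$.

If $Ev=0$, then $f$ is an indicator and $a(f)\le\sup_u\varphi(u)^2/\Phi(-u)$. For $u\le0$ this ratio is at most $1/\pi$. For $u\ge0$, the Mills ratio bound $\Phi(-u)\ge2\varphi(u)/(u+\sqrt{u^2+4})$ shows that it is at most $\varphi(u)e^{u/2}<0.46$. Hence $Ev>0$.

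Put $\tau=\sqrt{Ef^2/\alpha}$, $t=\sqrt{Ev/\alpha}$ and

$$\psi(z)=\sqrt{z(1-z)}-z(1-z)/(2t).$$

Apply the Fritz John conditions on the convex set of moments. They give multipliers $\nu_0,\nu_1,\nu_2\ge0$, not all zero, with $\nu_1,\nu_2$ complementary to the two constraints (5). For almost every $g$, the value $f(g)$ maximizes

$$\nu_0z+\nu_1\big(gz-z^2/(2\tau)\big)+\nu_2\psi(z)\quad\text{over } z\in[0,1].$$

Suppose $\nu_1=0$. If $\nu_0>0$, the symmetry of $\psi$ gives $f\ge1/2$, which is excluded. If $\nu_0=0$, then $v$ is constant and the second constraint is slack, contradicting $\nu_2>0$.

Thus $\nu_1>0$ and the first constraint is tight, so $E\,gf=\alpha\tau$ and $Ef^2=\alpha\tau^2$. For some $\nu,\kappa\ge0$, the value $f(g)$ minimizes $\frac12(z-\tau g-\nu)^2-\kappa\psi(z)$. Once $f$ is known to be Lipschitz, integration by parts gives $Ef'=\alpha\tau$, which is the first part of (4).

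If $\kappa=0$, then $f$ is $\tau g+\nu$ clipped to $[0,1]$. Thus $f'\in\{0,\tau\}$ and $E(f')^2=\tau Ef'=Ef^2$.

Now let $\kappa>0$. The second constraint is tight, so $E\sqrt v=\alpha t$ and $Ev=\alpha t^2$. The minimizer is interior and satisfies

$$\tau g+\nu=f-\kappa\psi'(f),\qquad \psi'(f)=\tfrac12(1-2f)\lambda,\qquad\lambda=v^{-1/2}-1/t. \tag{6}$$

In particular $\lambda$ is integrable. Taking expectations in (6), before and after multiplying by $f$, gives

$$\kappa E\psi'(f)=Ef-\nu,\qquad\kappa E\,f\psi'(f)=-\nu Ef.$$

Since $(1-2f)^2=1-4v$ and $E\,v\lambda=0$, it follows that

$$\tfrac12\kappa E\lambda=\kappa E(1-2f)\psi'(f)=Ef-\nu(1-2Ef)<\tfrac12 .$$

By Jensen's inequality, $E\lambda\ge(1/\alpha-1)/t>1/t$. Therefore $\kappa<t$.

Put $w=-\psi''(f)=1/(4v^{3/2})-1/t$. On all of $(0,1)$ we have $1-\kappa\psi''\ge2\kappa$. So (6) defines an increasing Lipschitz function, with $f'=\tau/(1+\kappa w)$.

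The function $F(u)=E(1+uw)^{-1}$ is convex on $[0,t]$. It satisfies

$$F(\kappa)=Ef'/\tau=\alpha,\qquad F(t)=E\,4v^{3/2}/t\le E\sqrt v/t=\alpha.$$

Hence $F'(\kappa)\le0$, and

$$E(f')^2=\tau^2\big(F(\kappa)+\kappa F'(\kappa)\big)\le\alpha\tau^2=Ef^2.\qquad∎$$

## 3. Success of the Relaxation Above the Threshold

We use the following form of Gordon's inequality.

**THEOREM 3 [10].** *For each $\epsilon>0$ there is $c>0$ with the following property for large $n$. Let $T$ be a set of unit vectors with $E\sup_{u\in T}G^Tu\le\sqrt{(\alpha-\epsilon)n}$, where $G$ is standard normal in $R^n$. Then $\inf_{u\in T}\|Au\|\ge c$ with probability at least $1-e^{-cn}$.*

We also use three standard facts, which hold whp [13, 21].

- **(A)** All $m$ singular values of $A$ lie in $[c,C]$.
- **(B)** Every $u$ in the kernel or in the row space of $A$ satisfies $\|u\|_1\ge c\sqrt n\|u\|$.
- **(C)** The off-diagonal entries of the orthogonal projector $\Pi$ onto $\ker A$ are at most $C\sqrt{(\log n)/n}$ in absolute value.

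The first lemma restricts the point $z$.

**Lemma 4.** *Let $\alpha_*<\alpha'<\alpha$. Whp every nonzero $z\in P_0$, with $v=z(1-z)$, satisfies*

$$\rho(v)<\alpha',\qquad\langle z\rangle\le C\langle v\rangle,\qquad\langle z^2\rangle\le C\langle v\rangle^2. \tag{7}$$

**Proof:** Let $z\in[0,1]^n$ have $\rho(v)\ge\alpha'$. Let $f$ be the nondecreasing step function for which $f(g)$ has the empirical distribution of $z$. Then $b(f)>\alpha_*$, so $a(f)\le\alpha_*$.

Let $W$ be the quadratic Wasserstein distance between the empirical distribution of $G$ and the normal law. Rearrangement and the Cauchy–Schwarz inequality give

$$G^Tz/\|z\|\le\sqrt n\,(\sqrt{\alpha_*}+W).$$

Since $EW\to0$, Theorem 3 shows that whp no such $z$ is in $\ker A$.

For fixed $y\ne0$, the chi-square tail bound gives $\Pr(\|Ay\|\le c\|y\|)\le(ec^2)^{m/2}$. So for small $c$, whp $\|Ay\|\ge c\|y\|$ for all $y\in\{0,1\}^n$.

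Round $z\in P_0$ to a nearest such $y$. Then $\|z-y\|^2\le n\langle v\rangle$ and $c\|y\|\le\|A(y-z)\|\le C\|y-z\|$. Thus $\langle z^2\rangle\le C\langle v\rangle$, and $\langle z\rangle=\langle z^2\rangle+\langle v\rangle\le C\langle v\rangle$. Finally, (B) gives $\langle z^2\rangle\le C\langle z\rangle^2$. ∎

The second lemma restricts the matrix $Y$, uniformly over all diagonals.

**Lemma 5.** *For $0<\epsilon<\alpha$ there is $\delta>0$ such that whp the following holds. If $Y\succeq0$ is nonzero, $AY=0$, and the diagonal $v$ of $Y$ has $\rho(v)<\alpha-\epsilon$, then $\|Y\|\ge\delta n\langle v\rangle$.*

**Proof:** Normalize so that $\langle v\rangle=1$. Round each number $(\alpha-\epsilon/2)\sqrt{v_i}/\langle\sqrt v\rangle$ up to a positive multiple $w_i$ of $\epsilon/4$. Then

$$\langle w\rangle\le\alpha-\epsilon/4,\qquad\langle v/w\rangle\le\frac{\rho(v)}{\alpha-\epsilon/2}\le1-\epsilon/2.$$

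At most $2^{4n/\epsilon}$ vectors $w$ can arise.

Fix one of them, and let $T$ consist of the unit vectors with $\sum u_i^2/w_i\le1$. On $T$ we have $G^Tu\le(\sum w_iG_i^2)^{1/2}$, so Theorem 3 applies. Hence the set of matrices $A'$ satisfying

$$\|u\|^2\le\sum_iu_i^2/w_i+c^{-2}\|A'u\|^2\quad\text{for all }u \tag{8}$$

has probability at least $1/2$.

By Gaussian isoperimetry, $A$ is within Frobenius distance $L$ of this set except with probability $e^{-mL^2/2}$. For a large constant $L$, this holds whp for all $w$ at once.

Sum (8) over the columns of $Y^{1/2}$. Since $AY^{1/2}=0$, we obtain

$$n\le(1-\epsilon/2)n+c^{-2}\|(A'-A)Y^{1/2}\|_F^2\le(1-\epsilon/2)n+c^{-2}L^2\|Y\|.\qquad∎$$

**Proof of Theorem 1(i):** Fix $\alpha'\in(\alpha_*,\alpha)$ and let $M_j=\max_{z\in P_j}\langle z^2\rangle$. Suppose $P_r\ne\{0\}$.

For $j<r$, choose $z\in P_{j+1}$ attaining $M_{j+1}$, and let $Y$ be its matrix in (3). Lemmas 4 and 5 give $\langle v\rangle>0$ and

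$$\|Y\|_F^2\ge\delta^2n^2\langle v\rangle^2. \tag{9}$$

We bound the left side in two ways. First, $Ye_i=z_i(z^{i+}-z)$, where both points lie in $P_j$. By (7),

$$\|Y\|_F^2\le4n^2\langle z^2\rangle M_j\le Cn^2\langle v\rangle^2M_j.$$

Therefore $M_j\ge c\delta^2$ for all $j<r$.

Second, whenever $v_i>0$,

$$\|z\|^2+\|Ye_i\|^2/v_i=z_i\|z^{i+}\|^2+(1-z_i)\|z^{i-}\|^2\le nM_j.$$

Hence $\|Y\|_F^2\le n^2\langle v\rangle(M_j-M_{j+1})$. With (9) and (7), this gives

$$M_j-M_{j+1}\ge\delta^2\langle v\rangle\ge c\delta^2M_{j+1}\ge c\delta^4\qquad(j<r-1).$$

Since $0\le M_j\le1$, we conclude that $r\le1+C\delta^{-4}$. ∎

## 4. Failure of the Relaxation Below the Threshold

Throughout this section $\alpha<\alpha_*$. We construct a point $z^0\in P_0$ and show that every nearby point has a matrix satisfying (3).

Call $J\subset\{1,\dots,n\}$ *small* if $|J|\le n/\log^3n$. Let $A_F$ denote the columns of $A$ indexed by $F$. By (A) and (B), for every small $J$ with complement $F$,

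$$\|A_F^Ty\|_1\ge c\sqrt n\|y\|\quad\text{for all }y. \tag{10}$$

This has three consequences, uniformly in $J$.

- **(D)** All singular values of $A_F$ lie in $[c,C]$.
- **(E)** For each $p\in R^m$ there is $\Delta$, vanishing on $J$, with $A\Delta=p$ and $\|\Delta\|_\infty\le C\|p\|/\sqrt n$.
- **(F)** There is a matrix $U$, with columns $u_j\in\ker A$ for $j\in J$, whose rows in $J$ form the identity. It has $\|U\|\le C$, and its other rows have norm $o(1)$.

Here (D) is immediate, and (E) is the dual form of (10). For (F), inequality (10) shows that a unit vector supported on $J$ has distance at least $c$ from the row space. Thus $\Pi_{JJ}\succeq c^2I$. Take $U=\Pi_{\cdot J}\Pi_{JJ}^{-1}$ and use (C).

We need the following special case of state evolution. Divide the coordinates into finitely many classes with converging proportions, and give each class a Lipschitz function $\eta(h,\xi)$. Expectations below include a class drawn with the limiting proportions. Let $H\sim N(0,\tau^2)$ and $\xi\sim N(0,\sigma^2)$ be independent.

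**THEOREM 6 [4, 5].** *Suppose $E\,\partial_h\eta(H,\xi)=\alpha$ and $E\,\eta(H,\xi)^2=\alpha\tau^2$. Let the pairs $(h_i^0,\xi_i)$ be independent copies of $(H,\xi)$, independent of $A$. Starting from $p^{-1}=0$, define*

$$u_i^s=\eta(h_i^s,\xi_i),\qquad p^s=p^{s-1}-Au^s,\qquad h^{s+1}=u^s+A^Tp^s. \tag{11}$$

*For fixed $s\ge1$, the following limits hold in probability. On each class of positive proportion, the empirical law of $(h_i^s,\xi_i)$ converges with its second moments to the law of $(H,\xi)$. Moreover,*

$$\|Au^s\|^2/m\to2\tau^2(1-q_s),\qquad q_0=0,\quad q_{s+1}=\Gamma(q_s).$$

*Here $\Gamma(q)=E\,\eta(H,\xi)\eta(H',\xi)/(\alpha\tau^2)$, where $H,H'$ are jointly normal with variance $\tau^2$ and correlation $q$, and are independent of $\xi$.*

**Lemma 7 (The Central Point).** *There are $\delta\in(0,1/4)$ and $\beta>\alpha$ such that whp $P_0$ contains a point*

$$z^0\in[2\delta,1-2\delta]^n\quad\text{with}\quad\rho\big(z^0(1-z^0)\big)\ge\beta. \tag{12}$$

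**Proof:** Let $f:R\to[0,1]$ be nondecreasing and Lipschitz, and suppose it satisfies (4) with some $\alpha_1\in(\alpha,1)$ in place of $\alpha$. Append independent rows to $A$ to reach the ratio $\alpha_1$, and rescale. Apply Theorem 6 with $\tau^2=Ef^2/\alpha_1$ and $\eta(h)=f(h/\tau)$.

By the Hermite expansion, $\Gamma$ is a power series with nonnegative coefficients. It satisfies

$$\Gamma(0)>0,\qquad\Gamma(1)=1,\qquad\Gamma'(1)=E(f')^2/Ef^2\le1.$$

Hence $\Gamma(q)>q$ on $[0,1)$, and $q_s\to1$.

Combining this with (E) gives the following for every $\epsilon>0$. Whp, $\ker A$ contains a vector within $\ell_\infty$ distance $\epsilon$ of a vector $u$ whose components lie in the range of $f$, and whose empirical law converges to that of $f(g)$.

We use this twice. First let $f$ be $g/L$ clipped to $[\ell/L,1]$, where

$$\ell\varphi(\ell)+\ell^2\Phi(\ell)=L\varphi(L)-L^2\Phi(-L).$$

For large $L$ this has a solution $\ell>0$, which tends to zero. Direct integration gives (4) with $\alpha_1=\Phi(L)-\Phi(\ell)$, which exceeds $\alpha$ for large $L$. After rescaling, we obtain $y\in\ker A$ with all components in $[c,1/2]$.

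Next take $f$ from Proposition 2, for some $\alpha_1\in(\max\{\alpha,0.46\},\alpha_*)$. Let $\tilde u\in\ker A$ be the resulting vector, and put $z^0=(1-\gamma)\tilde u+\gamma y$. Since $b(f)>\alpha$, we obtain (12) by choosing $\gamma$ small and then $\epsilon$ much smaller than $c\gamma$. ∎

The next lemma is an approximate converse to Lemma 5.

**Lemma 8.** *Fix a finite set $\mathcal V\subset(0,\infty)$ and constants $\beta'>\alpha$ and $\epsilon,\epsilon'>0$. Call $(F,w)$ admissible if $F$ has small complement, $w\in\mathcal V^F$ takes each value at least $\epsilon'n$ times, and $\rho(w)\ge\beta'$. Whp every admissible pair has a matrix $Y\succeq0$, supported on $F\times F$, such that:*

- *$AY=0$ and $\|Y\|\le C$;*
- *at most $\sqrt n$ entries of $Y-\mathrm{diag}(w)$ exceed $\epsilon$ in absolute value.*

**Proof:** Fix an admissible pair. Run (11) with the matrix $A_F$ and the linear functions $\eta_i(h,\xi)=\theta_i(h+\xi)$, where

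$$\theta_i=\frac{\alpha\sqrt{w_i}}{\langle\sqrt w\rangle},\qquad\tau^2=\frac{\langle w\rangle}{\alpha},\qquad\sigma^2=\frac{\langle\sqrt w\rangle^2}{\alpha^2}-\tau^2>0.$$

Then $\langle\theta\rangle=\alpha$ and $\theta_i^2(\tau^2+\sigma^2)=w_i$. The map $\Gamma$ is affine, and $1-q_s=(\alpha/\rho(w))^s\le(\alpha/\beta')^s$.

The iterate is $u^s=T\zeta$, where $\zeta$ is a standard normal vector representing $(h^0,\xi)$ and $T$ is a polynomial in $A_F$ and $A_F^T$. Let $\Pi_F$ project onto $\ker A_F$, and put

$$Y=\Pi_FTT^T\Pi_F.$$

Let $\mathcal S$ be the set of matrices $A_F$ satisfying (D). For fixed $s$, on $\mathcal S$ we have $\|Y\|\le C$, and $A_F\mapsto Y$ is $C$-Lipschitz in Frobenius norm.

Both $\mathcal S$ and the construction respect sign changes of columns, and permutations of columns with equal $w_i$. So $E[Y\mid\mathcal S]$ is diagonal and is constant on each class.

On $\mathcal S$ we have $\|u^s-\Pi_Fu^s\|\le C\|A_Fu^s\|$, with $C$ independent of $s$. Theorem 6 therefore determines the class averages of the diagonal, up to an error $C(\alpha/\beta')^{s/2}+o(1)$. Uniform integrability follows from $\|u^s\|\le\|T\|\|\zeta\|$. Fix $s$ large enough that, for large $n$,

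$$|E[Y_{ii}\mid\mathcal S]-w_i|\le\epsilon/2.$$

This holds uniformly over admissible pairs, because any sequence of pairs has a subsequence with converging class proportions.

Let $k=\lceil\sqrt n\rceil$, and let $S$ have $k$ entries equal to $\pm1$ and zeros elsewhere. The function $S\bullet Y$ is $C\sqrt k$-Lipschitz on $\mathcal S$. Extend it to all matrices with the same constant. Since $\Pr(\mathcal S)\ge1/2$, the mean of the extension differs from $E[S\bullet Y\mid\mathcal S]$ by $O(\sqrt{k/m})$. Gaussian concentration gives

$$\Pr\big(A_F\in\mathcal S,\ S\bullet(Y-\mathrm{diag}(w))>\epsilon k\big)\le e^{-ckn}.$$

There are at most $(2n^2)^k(|\mathcal V|+1)^n$ choices of $(S,F,w)$. A union bound and (D) finish the proof. ∎

A separation argument now removes the exceptional entries and makes the diagonal exact. Put $R=\sqrt n/\log^2n$.

**Proposition 9.** *Whp the following holds for all $z^0$ satisfying (12) and all $z\in[0,1]^n$ with $\|z-z^0\|\le R$. With $v=z(1-z)$, there is $Y\succeq0$ such that $AY=0$ and, for all $i$ and all $l\ne i$,*

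$$Y_{ii}=v_i,\qquad|Y_{il}|\le v_iv_l,\qquad\|Ye_i\|\le Cv_i. \tag{13}$$

**Proof:** Let $B=\{i:z_i\notin[\delta,1-\delta]\}$. Then $|B|\le n/(\delta^2\log^4n)$, and $v_i\ge\delta/2$ off $B$.

Let $\mathcal Y$ consist of the matrices $Y\succeq0$ with $AY=0$ and $\|Y\|\le C_1$ that satisfy (13) for $i\in B$, with constant $C_1$. For a large constant $C_1$, this set is compact and convex, and it is nonempty by (F).

It suffices to find $Y\in\mathcal Y$ whose block on $B^c\times B^c$ has diagonal $v$ and off-diagonal entries at most $\delta^2/4$ in absolute value. If there is none, separation gives a nonzero symmetric $\Lambda$, supported on that block, with

$$\Lambda\bullet(Y-\mathrm{diag}(v))>\frac{\delta^2}{4}\,\Lambda_{\rm off}\quad\text{for all }Y\in\mathcal Y. \tag{14}$$

Here $\Lambda_{\rm off}=\sum_{i\ne l}|\Lambda_{il}|$. Put $\Lambda_{\rm d}=\sum_i|\Lambda_{ii}|$, and normalize so that $\Lambda_{\rm d}+\Lambda_{\rm off}=n$.

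Let $J$ consist of $B$ and all rows of $\Lambda$ that contain an entry larger than $\log^4n$ in absolute value. Then $J$ is small. Let $F$ be its complement. For a small constant $\epsilon\le\delta^2/8$, put

$$v_i'=v_i-3\epsilon\,\mathrm{sign}(\Lambda_{ii}).$$

On $F$, round $v'$ to a vector $w$ with values in $\mathcal V=\epsilon\mathbb Z\cap[\delta/4,1/2]$, moving each component by at most $\epsilon$. Then reassign $w$ on the $\lfloor\epsilon n/4\rfloor$ coordinates of $F$ with smallest $|\Lambda_{ii}|$, so that every value in $\mathcal V$ occurs at least $\ep^2n/3$ times. This gives

$$\sum_{i\in F}|\Lambda_{ii}|\,|w_i-v_i'|\le\tfrac32\epsilon\Lambda_{\rm d}.$$

On average, $w$ differs from $z^0(1-z^0)$ by $O(\epsilon)+o(1)$. So $\rho(w)\ge(\alpha+\beta)/2$, provided $\epsilon$ is small in terms of $\alpha,\beta,\delta$. Let $Y_1$ be the matrix that Lemma 8 gives for $(F,w)$. With the vectors $u_j$ of (F), put

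$$Y=Y_1+\sum_{j\in J}v_j'u_ju_j^T.$$

The sum equals $\mathrm{diag}(v')$ on $J\times J$, and all its other entries are $o(1)$. For $j\in B$ we have $Ye_j=v_ju_j$. It follows that $Y\in\mathcal Y$.

The exceptional entries of $Y_1$ lie in $F\times F$, so they contribute at most $C\sqrt n\log^4n=o(n)$ to $\Lambda\bullet Y$. Therefore

$$\Lambda\bullet(Y-\mathrm{diag}(v))\le-3\epsilon\Lambda_{\rm d}+\tfrac32\epsilon\Lambda_{\rm d}+\epsilon n+o(n)=-\tfrac12\epsilon\Lambda_{\rm d}+\epsilon\Lambda_{\rm off}+o(n).$$

Since $\epsilon\le\delta^2/8$ and $\Lambda_{\rm d}+\Lambda_{\rm off}=n$, this contradicts (14) for large $n$. ∎

**Proof of Theorem 1(ii):** Take $z^0$ from Lemma 7. Let $z\in P_0$ satisfy $\|z-z^0\|\le R$, and take $Y$ from Proposition 9.

The points $z^{i\pm}$ lie in $\ker A$, and their $i$th coordinates are $1$ and $0$. By (13), any other coordinate $l$ moves by at most $v_l\le\min\{z_l,1-z_l\}$. Thus $z^{i\pm}\in P_0$. Also by (13), $\|z^{i\pm}-z\|\le C$. Induction on $j$ gives

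$$\{z\in P_0:\|z-z^0\|\le R-jC\}\subset P_j.$$

For $r\le\sqrt n/\log^3n$, the set $P_r$ therefore contains every point of $P_0$ within $R/2$ of $z^0$.

Now prescribe zeros and ones on a set $J$ with $|J|\le n/\log^5n$. Change those coordinates of $z^0$ accordingly, and use (E) to restore $Az=0$. Every other coordinate moves by at most $C\sqrt{|J|/n}<\delta$, and so stays fractional. The total displacement is $O(\sqrt{|J|})=o(R)$. Hence the new point is in $P_r$. ∎

## 5. Numerical Bounds on the Threshold

We prove Theorem 1(iii). Put $g_+=\max\{g,0\}$. Table 1 lists the moments $\mu_p=Eg_+^p=2^{p/2-1}\Gamma(\frac{p+1}2)/\sqrt\pi$, where $\Gamma$ now denotes Euler's function.

**Table 1.** Moments of $g_+$, to five decimals.

| $p$ | 1/2 | 1 | 3/2 | 5/2 | 7/2 | 9/2 |
|---|---|---|---|---|---|---|
| $\mu_p$ | 0.41109 | 0.39894 | 0.43002 | 0.61663 | 1.07505 | 2.15822 |

**The upper bound.** By reflecting $g$, we may assume $E\,gf\ge0$. Then $a(f)\le Eg_+^2=1/2$.

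Suppose $a(f_k)\to1/2$, and put $s_k=(Ef_k^2)^{1/2}$. Near equality in the Cauchy–Schwarz inequality gives $f_k/s_k\to\sqrt2\,g_+$ in $L^2$. Since $f_k\le1$ and $g_+$ is unbounded, $s_k\to0$. Thus $f_k(1-f_k)/s_k\to\sqrt2\,g_+$ in $L^1$, and

$$b(f_k)\to\mu_{1/2}^2/\mu_1<0.43.$$

No sequence can make both ratios tend to $1/2$, so $\alpha_*<1/2$.

**The lower bound.** Take $f=h/4$, where

$$h(g)=\begin{cases}\min\{g,4\},&g\ge0,\\ 1/49,&-1/4\le g<0,\\ 1/2025,&g<-1/4.\end{cases}$$

The last two intervals have probabilities $0.098706\ldots$ and $0.401293\ldots$. The integrals of $|g|$ over them are $0.012274\ldots$ and $0.386668\ldots$. Also $E(g-4)_+^2<4\cdot10^{-6}$ and $E(g-4)_+<8\cdot10^{-6}$. These values give $E(g-h)^2<0.50093$, and hence

$$a(f)\ge2E\,gh-Eh^2=1-E(g-h)^2>0.49907.$$

Let $V=h(1-h/4)$, so that $b(f)=(E\sqrt V)^2/EV$. The binomial series gives, for all $u\ge0$,

$$\sqrt{(1-u)_+}\ge1-\frac u2-\frac{u^2}8-\frac{u^3}{16}-\frac{5u^4}{16}.$$

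So the half-line $g\ge0$ contributes at least

$$\mu_{1/2}-\frac{\mu_{3/2}}8-\frac{\mu_{5/2}}{128}-\frac{\mu_{7/2}}{1024}-\frac{5\mu_{9/2}}{4096}>0.3488$$

to $E\sqrt V$. The negative half-line contributes more than $0.0229$. Finally,

$$EV\le\mu_1-\frac18+10^{-5}+\frac{0.09871}{49}+\frac{0.40130}{2025}<0.2762.$$

Thus $b(f)>0.3717^2/0.2762>0.5$, and $\alpha_*>0.499$. ∎

## 6. Conclusion and Outlook

For Gaussian equations, the Lovász–Schrijver semidefinite hierarchy has a sharp transition at $m=\alpha_*n$. Above it, a relaxation of polynomial size finds the integer solution and proves its uniqueness. Below it, $n^{1/2-o(1)}$ rounds fail, even when combined with branching on $n/\log^5n$ variables. The linear program of [16] uses only about 0.2 percent more equations, at most, than the best of these relaxations.

The theorem also gives one-sided results for two related methods. The basic semidefinite relaxation keeps only $Az=0$, $AY=0$, $Y\succeq0$ and $\mathrm{diag}\,Y=z(1-z)$. It contains $P_1$, so it fails whp for $\alpha<\alpha_*$; we have not determined its exact threshold. The Lasserre hierarchy refines the one studied here [14], so a bounded level of it succeeds whp for $\alpha>\alpha_*$.

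We have not proved a matching lower bound for the Lasserre hierarchy. The certification barriers in [3, 9] suggest that its threshold is also $\alpha_*$.
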